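\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{algo}[theorem]{Algorithm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\pE}{\tilde{\mathbb E}}
\newcommand{\bA}{\mathbf A}
\newcommand{\bT}{\mathbf T}
\newcommand{\bU}{\mathbf U}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\ot}{\otimes}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\inj}{\mathrm{inj}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\sos}{sos}
\DeclareMathOperator{\Id}{Id}

\title{Tensor principal component analysis via\\ semidefinite programs of every size}
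\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the spiked tensor model we observe $\bT=\tau\cdot v^{\ot k}+\bA$, where $v\in\R^n$ is a hidden unit vector and $\bA$ has iid standard Gaussian entries. For $k=3$, Hopkins, Shi, and Steurer showed that the degree-$4$ sum-of-squares relaxation recovers and certifies $v$ when $\tau\gg n^{3/4}(\log n)^{1/4}$, and that it breaks down when $\tau\ll n^{3/4}/(\log n)^{1/4}$. They asked what happens at higher degree.

We prove that \emph{every} semidefinite relaxation of size $r$ breaks down below a constant multiple of $n^{k/4}/(\log r)^{(k-2)/4}$. We also prove that degree-$d$ sum-of-squares succeeds above a constant multiple of $n^{k/4}/d^{(k-2)/4}$, for all $d$ up to $n$. In particular, the degree needed to certify the bound $n^{3/4-\delta}$ on a random cubic form is $n^{4\delta}$, up to one factor of $\log n$. Earlier high-degree lower bounds applied only to sum-of-squares and did not determine this exponent.

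The lower bound comes from a general theorem. In a Gaussian additive model, a bound on the likelihood ratio at degree $O(\log r)$ implies a lower bound against all semidefinite relaxations of size $r$, with a constant-factor loss in the signal-to-noise ratio. We prove it by tensorizing an inequality about two positive semidefinite matrices.
\end{abstract}

\section{Introduction}

The leading direction of a noisy matrix can be found, and proved optimal, by an eigenvector computation. For tensors of order three and higher the same task is NP-hard in the worst case. On random inputs convex relaxations do much better, and larger relaxations tolerate more noise. We ask how large a relaxation must be to tolerate a given amount of noise, in the model of Montanari and Richard \cite{MR14}.

\begin{problem}[Spiked Tensor Model]\label{prob}
Let $v\in\R^n$ be a unit vector and $\bA$ an order-$k$ tensor with iid standard Gaussian entries. From $\bT=\tau\cdot v^{\ot k}+\bA$, find a vector close to $v$ (up to sign if $k$ is even).
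\end{problem}

The maximum likelihood estimator maximizes $\bT(x)=\ip{\bT,x^{\ot k}}$ over the unit sphere. The maximum of the noise polynomial $\bA(x)$ is $\Theta(\sqrt n)$, but a relaxation may assign it a much larger value. The signal must exceed that value before the relaxation can certify it.

\begin{definition}\label{def:sdp}
A set $\cK\subseteq\R^N$ has a \emph{semidefinite description of size $r$} if $\cK=\pi(\{X\in\cL: X\succeq0\})$ for an affine space $\cL$ of symmetric $r\times r$ matrices and an affine map $\pi$. We write $\val_\cK(g)=\sup_{u\in\cK}\ip{g,u}$. If $N=n^k$ and $\cK$ contains $x^{\ot k}$ for every unit vector $x$, we call $\cK$ a \emph{semidefinite relaxation of size $r$}.
\end{definition}

The input enters only through the objective. The relaxation need not be symmetric or efficiently constructible. The main example is the degree-$d$ sum-of-squares (SoS) relaxation, whose value we denote by $\sos_d$.

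\subsection{Results}

Throughout, $k\ge3$ is fixed, $n$ is sufficiently large, and $c,C>0$ are constants depending only on $k$. ``With high probability'' means with probability at least $1-e^{-cn}$. Put
\[
\lambda(s)=\frac{n^{k/4}}{s^{(k-2)/4}}.
\]

\paragraph{All semidefinite relaxations.} Our main result is the following.

\begin{theorem}\label{thm:main}
Let $\cK$ be a semidefinite relaxation of size $r$, where $n\le r\le4^n$. With high probability there is $\bU\in\cK$ with $\|\bU\|\le1$ and
\[
\ip{\bA,\bU}\ \ge\ c\,\lambda(\log r)=c\,\frac{n^{k/4}}{(\log r)^{(k-2)/4}}.
\]
Consequently, if $\tau\le\frac c4\lambda(\log r)$ in Problem~\ref{prob}, then with high probability a feasible point that does not depend on $v$ has a larger objective value than $v^{\ot k}$.
\end{theorem}

For $k=3$, the bound $n^{3/4}/(\log n)^{1/4}$ proved for degree-$4$ SoS in \cite[Theorem 1.5]{HSS15} therefore holds for every relaxation of polynomial size.

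\paragraph{Sum-of-squares at every degree.} SoS nearly attains this bound.

\begin{theorem}\label{thm:sos}
For every even $d$ with $2k-2\le d\le n$, with high probability
\[
c\,\lambda\bigl(d\log(en/d)\bigr)\ \le\ \sos_d(\bA)\ \le\ C\,\lambda(d).
\]
\end{theorem}

Take $k=3$ and fix $0<\delta<1/4$. The least degree at which SoS certifies $\bA(x)\le n^{3/4-\delta}$ lies between $\Omega(n^{4\delta}/\log n)$ and $O(n^{4\delta})$. Up to the logarithm, this answers the question in the conclusion of \cite{HSS15}. Moreover, any semidefinite relaxation that certifies this bound has size $\exp(\Omega(n^{4\delta}))$.

\paragraph{Recovery and certification.} The upper bound gives an algorithm.

\begin{theorem}\label{thm:alg}
Let $d$ be as in Theorem~\ref{thm:sos}, let $0<\varepsilon<1/4$, and let $\tau\ge C\lambda(d)/\varepsilon$. With high probability, rounding the degree-$d$ relaxation gives a unit vector $v'$ with $\ip{v,v'}\ge1-4\varepsilon$ if $k$ is odd, and $\ip{v,v'}^2\ge1-4\varepsilon$ if $k$ is even. The algorithm runs in time $n^{O(d)}$ and also certifies that $\bT(x)\le\tau\ip{v',x}^k+O(\sqrt\varepsilon)\tau$ for all unit $x$.
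\end{theorem}

For $k=3$ and $d=4$ this removes the factor $(\log n)^{1/4}$ from \cite[Theorem 1.4]{HSS15}. Larger constant degrees reach every constant multiple of $n^{3/4}$.

\subsection{Techniques}

\paragraph{Algorithms.} We bound $\sos_d(\bA)$ by the norm of a random matrix acting on symmetric tensors of order $d/2$. Suitably normalized, the trace moments of this matrix decrease with $n$. So we may halve the dimension repeatedly until it equals $d/2$, where the injective norm of the tensor controls the norm of the matrix. The losses at the successive steps are summable, and no logarithm appears.

\paragraph{Lower bounds.} We work with dual certificates. For each noise input $y$, duality gives a matrix $B(y)\succeq0$ that proves the bound $\val_\cK(y)$. Suppose $B$ were a low-degree polynomial in $y$ that is positive semidefinite everywhere. Low-degree polynomials cannot detect a planted spike, so $B$ would prove nearly the same bound on spiked inputs. That bound would have to be at least the size of the spike.

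In general $B$ has high degree, and truncating it destroys positivity. We instead write $B=FF^T$ for a formal power series $F$ and truncate $F$. To bound the error we need to control the coefficients of $F$. If $y$ is a single bit, an explicit choice of $F$ has a coefficient Gram matrix whose Frobenius norm is at most the $L^2$ norm of $B$. This holds with constant exactly $1$ and for matrices of any size. We can therefore apply it to the Gram matrix itself, one bit after another, with no loss.

\subsection{Related Work}

Bhattiprolu, Guruswami, and Lee \cite{BGL17} proved the upper bound of Theorem~\ref{thm:sos} up to polylogarithmic factors; see also \cite{RRS17}. Our matrices are versions of the Kikuchi and bosonic matrices of \cite{WEM19,Has20}. Trade-offs without logarithms are known for Kikuchi matrices of Gaussian tensors \cite{KX26}, for polynomial-time detection and recovery \cite{Li25}, and for inference and refutation in $k$XOR of every arity \cite{SH26}. So the rate in our upper bound is the expected one. What we add there is a short proof that gives certificates on the sphere for all $k$ and all $d\le n$. The idea of comparing trace moments with a model of smaller dimension comes from Bandeira and van Handel \cite{BvH16}.

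Less was known about lower bounds. The case where the SoS degree equals the tensor order is treated in \cite{BGL17}. Hopkins et al.\ \cite{HKP17} stated, and Potechin and Rajendran \cite{PR20} proved, that SoS of degree $n^{c\varepsilon}$ cannot certify the bound $n^{k/4-\varepsilon}$, for some constant $c>0$. Theorem~\ref{thm:sos} gives the optimal exponent $4\varepsilon/(k-2)$. This trade-off was predicted by the low-degree calculation of Kunisky, Wein, and Bandeira \cite{KWB19}, which we reuse. Lower bounds against linear programs with Gaussian objectives appear in \cite{Faw18,Gho26}.

The strategy of approximating an arbitrary semidefinite certificate by a low-degree square is due to Lee, Raghavendra, and Steurer \cite{LRS15}. Recent work proves exponential or nearly exponential semidefinite lower bounds for matching and other combinatorial problems \cite{OAI26,KL26,BI26}. Closest to our method is that of Kothari and Lin \cite{KL26}. They factor a noise-smoothed positive semidefinite function by repeatedly splitting off the square of its smoothed square root, and obtain $p$-th Fourier moment bounds that scale with $p\log^2p$. Our identity \eqref{eq:split} is a one-bit form of that splitting. Fourth-moment estimates for such factors are used in \cite{BI26}. Our argument factors a formal power series and tensorizes a two-point inequality, as in Bonami's proof of hypercontractivity \cite{Bon70}. This is why degree $O(\log r)$ suffices, with no $\log\log r$ factors. To our knowledge, the lower bounds in Theorems~\ref{thm:main}, \ref{thm:sos}, and \ref{thm:general} are new.

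\section{Preliminaries}

\subsection{Notation}
For vectors and tensors, $\|\cdot\|$ is the Euclidean norm. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. The injective norm $\|\bT\|_\inj$ of an order-$j$ tensor is the maximum of $\ip{\bT,x_1\ot\cdots\ot x_j}$ over unit vectors. For a random variable, $\|Z\|_\ell=(\E|Z|^\ell)^{1/\ell}$. For $\alpha\in\mathbb N^N$ we write $z^\alpha=\prod_iz_i^{\alpha_i}$ and $|\alpha|=\sum_i\alpha_i$. We identify a function $f$ on $\{\pm1\}^N$ with its multilinear extension, and $f^{\le m}$ is its part of degree at most $m$.

\subsection{Concentration}
We use four standard facts; see \cite{BLM13,TS14,Tro12}.
\begin{enumerate}
\item If $Z$ is a $1$-Lipschitz function of a standard Gaussian vector, then $\Var Z\le1$ and $\mathbb P(|Z-\E Z|>t)\le2e^{-t^2/2}$. In particular $\|Z-\E Z\|_\ell\le C\sqrt\ell$.
\item A standard Gaussian tensor of fixed order on $\R^n$ has expected injective norm $O(\sqrt n)$.
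\item For independent uniform signs $\epsilon_i$ and $\ell\ge2$, we have $\|\epsilon_1+\dots+\epsilon_n\|_\ell\le\sqrt{\ell n}$.
\item For fixed $D\times D$ matrices $Y_i$, we have $(\E\|\sum_i\epsilon_iY_i\|^\ell)^{1/\ell}\le C\sqrt{\ell+\log D}\,(\sum_i\|Y_i\|^2)^{1/2}$.
\end{enumerate}

\subsection{The Sum-of-Squares Relaxation}
Let $d\ge k$ be even. A \emph{degree-$d$ pseudo-expectation} on the sphere is a linear functional $\pE$ on $\R[x]_{\le d}$ with $\pE1=1$, with $\pE f^2\ge0$ for $\deg f\le d/2$, and with $\pE(\|x\|^2-1)f=0$ for $\deg f\le d-2$. We set $\sos_d(\bT)=\max_{\pE}\pE\,\bT(x)$. Up to numerical accuracy, an optimizer can be computed in time $n^{O(d)}$.

The tensors $\pE x^{\ot k}$ form a semidefinite relaxation of size $\binom{n+d/2}{d/2}$. They all have norm at most $1$. To see this, sum $(\pE x_Ix_J)^2\le\pE x_I^2\cdot\pE x_J^2$ over index tuples $I,J$ of lengths $\lfloor k/2\rfloor$ and $\lceil k/2\rceil$, where $x_I=\prod_{i\in I}x_i$. Hence $\sos_d$ is $1$-Lipschitz.

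\section{Certifying Bounds at Every Degree}\label{sec:upper}

Let $\Pi_q$ be the projector onto the symmetric subspace of $(\R^n)^{\ot q}$. For an $n^s\times n^s$ matrix $M$ with $s\le q$, define
\[
H_q(M)=\Pi_q\,(M\ot\Id^{\ot(q-s)})\,\Pi_q.
\]
For a degree-$2q$ pseudo-expectation, the matrix $\pE\,x^{\ot q}(x^{\ot q})^T$ is positive semidefinite with trace $1$. Therefore
\begin{equation}\label{eq:cert}
\pE\ip{x^{\ot s},Mx^{\ot s}}=\pE\ip{x^{\ot q},H_q(M)x^{\ot q}}\le\|H_q(M)\|.
\end{equation}
We prove the following estimates in Appendix~\ref{app}.

\begin{theorem}\label{thm:norm}
Fix $p\ge1$. Let $G,G_1,\dots,G_n,G'_1,\dots,G'_n$ be independent $n^p\times n^p$ matrices with iid standard Gaussian entries.
\begin{enumerate}
\item[(a)] If $p\le q\le n$, then $\E\|H_q(G)\|\le C_p\sqrt q\,(n/q)^{p/2}$.
\item[(b)] If $2p\le q\le n$, then $\E\|H_q(\sum_iG_i\ot G'_i)\|\le C_p\,q\,(n/q)^{p+1/2}$.
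\end{enumerate}
\end{theorem}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:sos}]
Let $q=d/2$. Since $\sos_d$ is $1$-Lipschitz and $\lambda(d)\ge\sqrt n$, it suffices to show $\E\sos_d(\bA)\le C\lambda(d)$. For $k=2p$, apply \eqref{eq:cert} and part (a) to the square unfolding of $\bA$.

For $k=2p+1$, write $\bA(x)=\sum_ix_i\ip{x^{\ot p},A_ix^{\ot p}}$, where the $A_i$ are the unfolded slices of $\bA$. Let $M=\sum_i(A_i\ot A_i-\E A_i\ot A_i)$. We have $\E\ip{x^{\ot p},A_ix^{\ot p}}^2=\|x\|^{4p}$. By Cauchy--Schwarz for pseudo-expectations and \eqref{eq:cert},
\[
(\pE\,\bA(x))^2\le\pE\sum_i\ip{x^{\ot p},A_ix^{\ot p}}^2\le n+\|H_q(M)\|.
\]
Take independent copies $A_i'$, and put $G_i=(A_i+A_i')/\sqrt2$ and $G_i'=(A_i-A_i')/\sqrt2$. These are independent standard Gaussian matrices, and
\[
A_i\ot A_i-A'_i\ot A_i'=G_i\ot G_i'+G_i'\ot G_i.
\]
Jensen's inequality and part (b) give $\E\|H_q(M)\|\le2\,\E\|H_q(\sum_iG_i\ot G_i')\|\le C\lambda(d)^2$. Since $n\le\lambda(d)^2$, the claim follows.
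\end{proof}

\section{Recovery via Sum of Squares}

The algorithm and its analysis follow \cite[Section 4]{HSS15}, with the certificate of Section~\ref{sec:upper} in place of the degree-$4$ one.

\begin{center}
\fbox{\begin{minipage}{0.95\textwidth}
\begin{algo}[Recovery and Certification]
Find a degree-$d$ pseudo-expectation maximizing $\pE\,\bT(x)$. If $k$ is odd, let $v'=\pE x/\|\pE x\|$. If $k$ is even, let $v'$ be a top unit eigenvector of $\pE xx^T$. Output $v'$ and the bound $\sos_d(\bT-\tau\cdot v'^{\ot k})$.
\end{algo}
\end{minipage}}
\end{center}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
With high probability $\sos_d(\pm\bA)\le\varepsilon\tau$. Put $t=\ip{v,x}$. Comparing the optimizer with the point mass at $v$ gives $\pE t^k\ge1-2\varepsilon$. Modulo $\|x\|^2-1$ we have $1\pm t=\frac12\|x\pm v\|^2$ and $1-t^2=\|x-tv\|^2$. Thus $1\pm t$ is a sum of squares of degree $2$, and $1-t^{2j}$ is a sum of squares of degree $2j$.

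Let $k$ be odd. Since $k+1\le d$, both $(1+t)(1-t^{k-1})$ and $(1-t)t^{k-1}$ have nonnegative pseudo-expectation. Adding them gives $\pE t\ge2\pE t^k-1\ge1-4\varepsilon$. As $\|\pE x\|\le1$, we get $\ip{v,v'}\ge1-4\varepsilon$.

Let $k$ be even. Then $\pE t^2\ge\pE t^k\ge1-2\varepsilon$. The matrix $\pE xx^T$ is positive semidefinite with trace $1$, so its eigenvalues other than the largest sum to at most $2\varepsilon$. Hence $1-2\varepsilon\le\ip{v,v'}^2+2\varepsilon$.

In both cases $\|v^{\ot k}-v'^{\ot k}\|^2\le8k\varepsilon$. Since $\sos_d$ is $1$-Lipschitz, the bound that the algorithm outputs is at most $(\varepsilon+\sqrt{8k\varepsilon})\tau$.
\end{proof}

\section{Lower Bounds}

We derive Theorem~\ref{thm:main} from a statement about arbitrary signal distributions.

\begin{theorem}[Lower Bound, General Version]\label{thm:general}
Let $\nu$ be a finitely supported distribution on unit vectors in $\R^N$. Let $\cK$ be a subset of the unit ball that contains the support of $\nu$ and has a semidefinite description of size $r$. Let $m\ge1$ be an integer with $2^m\ge r$. Suppose $\tau\ge0$ satisfies
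\begin{equation}\label{eq:lowdeg}
\sum_{j=0}^{2m}\frac{\tau^{2j}}{j!}\,\E|\ip{u,u'}|^j\le4,
\end{equation}
where $u,u'\sim\nu$ are independent. Then a standard Gaussian vector $g\in\R^N$ satisfies
\[
\E\val_\cK(g)\ge\tau/12-2.
\]
\end{theorem}

Without the absolute values, the sum in \eqref{eq:lowdeg} is the squared norm of the degree-$2m$ part of the likelihood ratio of $\tau u+g$ against $g$ \cite{KWB19}.

The proof has three steps. We first factor positive semidefinite functions of one bit, then extend the factorization to many bits, and finally apply it to the dual certificates of $\cK$.

\subsection{A Two-Point Inequality}

\begin{lemma}\label{lem:two}
Let $B_+,B_-$ be positive semidefinite $s\times s$ matrices and let $m\ge1$. There is a positive semidefinite matrix $\Sigma=(\Sigma_{ab})_{0\le a,b\le m}$ with $s\times s$ blocks such that
\[
\sum_{a,b}z^{a+b}\,\Sigma_{ab}\equiv\frac{1+z/2}{2}B_++\frac{1-z/2}{2}B_-\pmod{z^{m+1}}
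\]
and $\|\Sigma\|_F^2\le\frac12(\|B_+\|_F^2+\|B_-\|_F^2)$.
\end{lemma}

\begin{proof}
Define symmetric matrices $P,Q$ by $P\pm Q=B_\pm^{1/2}$. Then $P\succeq\pm Q$ and $P\succeq0$. Expanding $B_\pm=(P\pm Q)^2$ gives
\begin{equation}\label{eq:split}
\frac{1+z/2}{2}B_++\frac{1-z/2}{2}B_-=\Bigl(P+\frac z2Q\Bigr)^2+\Bigl(1-\frac{z^2}4\Bigr)Q^2.
\end{equation}
Write $\sqrt{1-z^2/4}=\sum_a\gamma_az^a$. Here $\gamma_0=1$, $\gamma_1=0$, and $|\gamma_a|\le2^{-a}$, so $\gamma:=\sum_{a\le m}\gamma_a^2\le13/12$. The right side of \eqref{eq:split} equals $F(z)F(z)^T$ for the $s\times2s$ power series
\[
F(z)=\sum_{a\ge0}z^aF_a=\begin{pmatrix}P+\frac z2Q&\ \sqrt{1-z^2/4}\;Q\end{pmatrix}.
\]
Stack $F_0,\dots,F_m$ vertically to form a matrix $\Phi$, and let $\Sigma=\Phi\Phi^T$. Then $\Sigma\succeq0$ and $\Sigma_{ab}=F_aF_b^T$, which gives the congruence.

For the norm, we use $\|\Phi\Phi^T\|_F=\|\Phi^T\Phi\|_F$ and
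\[
\Phi^T\Phi=\sum_{a\le m}F_a^TF_a=\begin{pmatrix}P^2+\frac14Q^2&PQ\\QP&\gamma Q^2\end{pmatrix}.
\]
The two quantities to compare are thus
\begin{align*}
\|\Sigma\|_F^2&=\Tr P^4+\tfrac52\Tr P^2Q^2+\bigl(\tfrac1{16}+\gamma^2\bigr)\Tr Q^4,\\
\tfrac12\bigl(\|B_+\|_F^2+\|B_-\|_F^2\bigr)&=\Tr P^4+4\Tr P^2Q^2+2\Tr PQPQ+\Tr Q^4.
\end{align*}
Since $\frac1{16}+\gamma^2\le2$, the second exceeds the first by at least
\[
\tfrac32\Tr P^2Q^2+2\Tr PQPQ-\Tr Q^4.
\]
Both $P$ and $QPQ$ are positive semidefinite, so $\Tr PQPQ\ge0$. If $e$ is a unit eigenvector of $Q$ with eigenvalue $\theta$, then $\|Pe\|\ge\ip{e,Pe}\ge|\theta|$. Summing $\theta^2\|Pe\|^2\ge\theta^4$ over an eigenbasis gives $\Tr P^2Q^2\ge\Tr Q^4$. So the difference is nonnegative.
\end{proof}

\subsection{Factoring Positive Semidefinite Functions on the Cube}

\begin{theorem}\label{thm:factor}
Let $B$ map $\{\pm1\}^N$ to positive semidefinite $r\times r$ matrices, and let $m\ge1$. There is a positive semidefinite matrix $\Sigma=(\Sigma_{\alpha\beta})$, with $r\times r$ blocks indexed by $\alpha,\beta\in\mathbb N^N$ with $|\alpha|,|\beta|\le m$, such that
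\[
\sum_{|\alpha|+|\beta|\le m}z^{\alpha+\beta}\,\Sigma_{\alpha\beta}=B^{\le m}(z/2)
\qquad\text{and}\qquad
\|\Sigma\|_F^2\le\E_y\|B(y)\|_F^2,
\]
where $y$ is uniform on $\{\pm1\}^N$.
\end{theorem}

\begin{proof}
For $i=0,\dots,N$ we construct positive semidefinite matrices $\Sigma^{(i)}(y)$, where $y\in\{\pm1\}^{N-i}$. Their blocks are indexed by $\alpha,\beta\in\{0,\dots,m\}^i$. They satisfy $\E\|\Sigma^{(i)}\|_F^2\le\E\|B\|_F^2$ and
\[
\sum_{\alpha,\beta}z^{\alpha+\beta}\,\Sigma^{(i)}_{\alpha\beta}(y)\equiv B(z_1/2,\dots,z_i/2,y)\pmod{z_1^{m+1},\dots,z_i^{m+1}}.
\]
Start with $\Sigma^{(0)}=B$. Given $\Sigma^{(i)}$ and $y'\in\{\pm1\}^{N-i-1}$, apply Lemma~\ref{lem:two} to the two full matrices $\Sigma^{(i)}(\pm1,y')$, in the variable $z_{i+1}$. Call the result $\Sigma^{(i+1)}(y')$. The congruence persists because $B$ is affine in coordinate $i+1$. The norm bound persists by averaging the lemma's inequality over $y'$.

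Let $\Sigma$ be the principal submatrix of $\Sigma^{(N)}$ on the indices with $|\alpha|\le m$. It is positive semidefinite and has no larger norm. Neither this restriction nor the congruence affects terms of total degree at most $m$.
\end{proof}

\subsection{From Low Degree to Semidefinite Programs}

We need dual certificates of bounded norm. The next lemma is a form of the factorization theorem for semidefinite lifts \cite{GPT13}, with a rescaling in the spirit of \cite{BDP15}.

\begin{lemma}\label{lem:dual}
In the setting of Theorem~\ref{thm:general}, there is a set $\cK'$ with $\operatorname{supp}\nu\subseteq\cK'\subseteq\cK$ and a point $\bar u\in\cK'$ with the following property. There are positive semidefinite matrices $X_u$ for $u\in\operatorname{supp}\nu$ and $B_g$ for $g\in\R^N$ such that
\[
\ip{B_g,X_u}=\val_{\cK'}(g)-\ip{g,u},\qquad\|X_u\|_F\le r,\qquad\|B_g\|_F\le\val_{\cK'}(g)-\ip{g,\bar u}.
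\]
\end{lemma}

\begin{proof}
Let $\cL,\pi$ describe $\cK$, and choose feasible matrices $X_u$ with $\pi(X_u)=u$. Let $W$ be the sum of their ranges. Restrict the program to matrices with range in $W$, viewed as operators on $W$, and let $\cK'$ be the image of the restricted feasible set. (If $W=0$, then $\cK'$ is a point and there is nothing to prove.)

The average of the $X_u$ is positive definite on $W$. Hence so is a matrix $\bar X$ of largest determinant in their convex hull. After a congruence we may assume $\bar X=\Id$. The derivative of $\log\det((1-s)\Id+sX_u)$ at $s=0$ is $\Tr X_u-\dim W$, and by maximality it is at most $0$. So $\|X_u\|_F\le\Tr X_u\le r$.

The restricted program is strictly feasible and has finite value for every $g$. Strong duality therefore holds and the dual optimum is attained. The dual slack matrix $B_g\succeq0$ satisfies $\ip{B_g,X}=\val_{\cK'}(g)-\ip{g,\pi(X)}$ for every feasible $X$. Taking $X=X_u$ gives the identity. Taking $X=\Id$ and $\bar u=\pi(\Id)$ gives the last bound, since $\|B_g\|_F\le\Tr B_g$.
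\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Take the objects of Lemma~\ref{lem:dual} and let $\mu=\E\val_{\cK'}(g)\ge0$. It suffices to show $\mu\ge\tau/12-2$.

\emph{Passing to the cube.} Let $L$ be an integer. It will tend to infinity while everything else stays fixed. For $y=(y^1,\dots,y^L)\in\{\pm1\}^{NL}$, put
\[
g(y)=L^{-1/2}\sum_{l}y^l,\qquad f(y)=\val_{\cK'}(g(y)),\qquad B(y)=B_{g(y)}.
\]
For $u\in\operatorname{supp}\nu$, let $\tilde u=L^{-1/2}(u,\dots,u)$, a unit vector in $\R^{NL}$. We have $\ip{B(y),X_u}=f(y)-\ip{y,\tilde u}$ on the cube. The multilinear extensions of the two sides then agree, so
\begin{equation}\label{eq:slack}
\ip{B^{\le m}(y),X_u}=f^{\le m}(y)-\ip{y,\tilde u}\qquad\text{for all }y\in\R^{NL}.
\end{equation}
The function $\val_{\cK'}$ is $1$-Lipschitz, and for uniform $y$ the fourth moments of $g(y)$ are bounded uniformly in $L$. The central limit theorem gives $\E f\to\mu$ and $\Var f\to\Var\val_{\cK'}(g)\le1$. Let $\Sigma$ be the matrix that Theorem~\ref{thm:factor} gives for $B$. By Lemma~\ref{lem:dual},
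\begin{equation}\label{eq:sigma}
\|\Sigma\|_F\le\|f\|_2+\|\ip{g(y),\bar u}\|_2\le\mu+2+o(1).
\end{equation}

For $u,u'\in\operatorname{supp}\nu$, let $w$ be the entrywise product of $\tilde u$ and $\tilde u'$. Let $h_j(w)=\sum_{|\alpha|=j}w^\alpha$, and let $e_j(w)$ be the same sum restricted to $\alpha\in\{0,1\}^{NL}$. Their generating functions in a variable $s$ are $\prod_i(1-su_iu_i'/L)^{-L}$ and $\prod_i(1+su_iu_i'/L)^L$. Both converge coefficientwise to $e^{s\ip{u,u'}}$. Hence
\begin{equation}\label{eq:sym}
h_j(w),\ e_j(w)\ \longrightarrow\ \ip{u,u'}^j/j!.
\end{equation}

\emph{Evaluating at the signal.} Since $\Sigma\succeq0$, the matrix $\sum_{\alpha,\beta}z^{\alpha+\beta}\Sigma_{\alpha\beta}$ is positive semidefinite for every real $z$. Let $\sigma=\tau/6$. Evaluate at $z=2\sigma\tilde u$, take the inner product with $X_u$, and average over $u\sim\nu$. This gives
\begin{equation}\label{eq:pos}
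0\le\sum_{|\alpha|,|\beta|\le m}\ip{\Sigma_{\alpha\beta},M_{\alpha\beta}},\qquad\text{where }M_{\alpha\beta}=\E_u\,(2\sigma\tilde u)^{\alpha+\beta}X_u.
\end{equation}
Let $S_{\rm low}$ be the part of the sum with $|\alpha|+|\beta|\le m$, and $S_{\rm high}$ the rest.

\emph{The low-degree terms.} By Theorem~\ref{thm:factor} and \eqref{eq:slack},
\[
S_{\rm low}=\E_u\ip{B^{\le m}(\sigma\tilde u),X_u}=\E_uf^{\le m}(\sigma\tilde u)-\sigma.
\]
The constant coefficient of $f$ is $\E f$, and the squares of its other coefficients sum to $\Var f$. By Cauchy--Schwarz, \eqref{eq:sym}, and \eqref{eq:lowdeg},
\[
\E_uf^{\le m}(\sigma\tilde u)\le\E f+(\Var f)^{1/2}\Bigl(\sum_{j=1}^m\sigma^{2j}\,\E_{u,u'}e_j(w)\Bigr)^{1/2}\le\mu+2+o(1).
\]

\emph{The high-degree terms.} For $a,b\le m$, we use \eqref{eq:sym} and $|\ip{X_u,X_{u'}}|\le r^2$ to get
\[
\sum_{|\alpha|=a,\,|\beta|=b}\|M_{\alpha\beta}\|_F^2=(4\sigma^2)^{a+b}\,\E\bigl[\ip{X_u,X_{u'}}h_a(w)h_b(w)\bigr]\le r^2\frac{(4\sigma^2)^{a+b}}{a!\,b!}\E|\ip{u,u'}|^{a+b}+o(1).
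\]
We have $\sum_{a+b=j}1/(a!\,b!)=2^j/j!$ and $8\sigma^2\le\tau^2/4$. So by \eqref{eq:lowdeg},
\[
\sum_{|\alpha|+|\beta|>m}\|M_{\alpha\beta}\|_F^2\le r^2\sum_{j=m+1}^{2m}4^{-j}\,\frac{\tau^{2j}}{j!}\E|\ip{u,u'}|^j+o(1)\le r^24^{-m}+o(1)\le1+o(1).
\]
Cauchy--Schwarz and \eqref{eq:sigma} now give $S_{\rm high}\le\mu+2+o(1)$.

Letting $L\to\infty$ in \eqref{eq:pos}, we obtain $0\le2(\mu+2)-\tau/6$, as required.
\end{proof}

\subsection{Application to Random Tensors}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $N=n^k$, and let $\cK_1$ be the intersection of $\cK$ with the unit ball. The condition $\|u\|\le1$ is equivalent to $\left(\begin{smallmatrix}1&u^T\\u&\Id\end{smallmatrix}\right)\succeq0$. So $\cK_1$ has a semidefinite description of size $r+N+1$. Put $m=\lceil\log_2(r+N+1)\rceil$. Since $r\ge n$, we have $m\le C\log r$.

Let $\nu$ be the law of $x^{\ot k}$ for $x$ uniform in $\{\pm n^{-1/2}\}^n$, and set
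\[
\tau_0^2=\frac{n^{k/2}}{2e\,k^{k/2}\,(2m)^{k/2-1}}.
\]
We have $\E|\ip{x,x'}|^{kj}\le(kj/n)^{kj/2}$ and $j!\ge(j/e)^j$. Thus for $1\le j\le2m$,
\[
\frac{\tau_0^{2j}}{j!}\E|\ip{x,x'}|^{kj}\le\bigl(e\,\tau_0^2\,k^{k/2}j^{k/2-1}n^{-k/2}\bigr)^j\le2^{-j}.
\]
So \eqref{eq:lowdeg} holds for $\tau_0$, and Theorem~\ref{thm:general} gives $\E\val_{\cK_1}(\bA)\ge\tau_0/12-2$.

Here $\tau_0=\Omega(\lambda(\log r))$, which is $\Omega(\sqrt n)$ because $r\le4^n$. The function $\val_{\cK_1}$ is $1$-Lipschitz, so it exceeds $\tau_0/24$ with high probability. This gives the point $\bU$, as a function of $\bA$ alone.

For the last statement, write $\lambda_0=c\lambda(\log r)$ and let $\tau\le\lambda_0/4$. Then $\ip{\bT,\bU}\ge\lambda_0-\tau\ge3\lambda_0/4$. Since $\bA(v)$ is a standard Gaussian, with high probability $\bT(v)=\tau+\bA(v)\le\lambda_0/2$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:sos}]
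The size $r=\binom{n+d/2}{d/2}$ satisfies $n\le r\le4^n$ and $\log r\le Cd\log(en/d)$. Apply Theorem~\ref{thm:main}.
\end{proof}

The proof only needs $\cK$ to contain $x^{\ot k}$ for $x\in\{\pm n^{-1/2}\}^n$, so it also covers relaxations of the hypercube problem. It covers noise averaged over index permutations as well, because intersecting $\cK$ with the symmetric tensors does not increase its size.

\section{Conclusion}

\subsection*{Open Problems}
The two bounds in Theorem~\ref{thm:sos} differ by a factor $(\log(en/d))^{(k-2)/4}$, which we have not been able to remove. We expect the upper bound to be the truth. Our lower bound uses only the size of the SoS relaxation, and closing the gap may require its symmetries as well.

Like the lower bound of \cite{HSS15}, Theorem~\ref{thm:main} is an integrality gap. It does not cover programs whose constraints depend on the input, and it does not exclude recovering $v$ by arbitrary further computation on an optimal solution.

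\appendix
\section{Concentration Bounds}\label{app}

We prove Theorem~\ref{thm:norm}. Constants here depend only on $p$. Fix $q$, and let $n\ge q$ vary. Write $\kappa=n/q$, and treat the two cases together using the following notation.
\[
\begin{array}{llll}
\text{(a)}&M=G,&a=p/2,&\beta_n=\sqrt q\,\kappa^{a};\\[2pt]
\text{(b)}&M=\sum_iG_i\ot G_i',\quad&a=p+1/2,\quad&\beta_n=q\,\kappa^{a}.
\end{array}
\]
Let $H=H_q(M)$ and $Z_n=\|H\|$. Our goal is $\E Z_n\le C\beta_n$. The argument is carried out for (a) first, since Lemma~\ref{lem:conc} in case (b) uses the conclusion of (a).

\subsection{Dimension Equal to the Degree}

The first lemma uses the standard passage from normal to anti-normal ordering; compare \cite{FF21}.

\begin{lemma}\label{lem:base}
$\E Z_q\le C\beta_q$.
\end{lemma}

\begin{proof}
Let $n=q$, and regard the $n^s\times n^s$ matrix $M$ as a tensor of order $2s$, where $s=p$ or $s=2p$. In case (a), $\E\|M\|_\inj\le C\sqrt q$. In case (b), Cauchy--Schwarz bounds $\|M\|_\inj$ by the product of the injective norms of the independent tensors $(G_i)_i$ and $(G_i')_i$. So $\E\|M\|_\inj\le Cq$. It remains to prove $\|H\|\le C\|M\|_\inj$.

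Let $\phi,\psi$ be real symmetric unit tensors of order $q$, viewed as homogeneous polynomials on $\mathbb C^n$. Let $z,w$ be independent standard complex Gaussian vectors. Then $\E|\phi(z)|^2=\E|\psi(z)|^2=q!$, and
\[
\frac{q!^2}{(q-s)!}\ip{\phi,H\psi}=\sum_{I,J\in[n]^s}M_{IJ}\,\E\bigl[\overline{\partial_I\phi(z)}\,\partial_J\psi(z)\bigr]=\E\Bigl[\overline{\phi(z)}\,\psi(z)\sum_{I,J}M_{IJ}(z+w)_I(\bar z-\bar w)_J\Bigr].
\]
The second equality is integration by parts, using $\overline{\partial_I\phi}\,\partial_J\psi=\bar\partial_I\partial_J(\bar\phi\psi)$ and
\[
e^{\|z\|^2}\,\bar\partial_I\partial_J\,e^{-\|z\|^2}=\E_w\,(z+w)_I(\bar z-\bar w)_J.
\]
(Both sides are the same derivative of $e^{\xi\cdot z+\eta\cdot\bar z-\xi\cdot\eta}$ at $\xi=\eta=0$.)

Splitting each vector into real and imaginary parts bounds the inner sum by $C\|M\|_\inj(\|z\|^{2s}+\|w\|^{2s})$. We have $\E\|w\|^{2s}\le(n+s)^s$. Under the weight $|\phi(z)|^2/q!$, the variable $\|z\|^2$ has the Gamma distribution with shape $n+q$. So its $s$-th moment is at most $(n+q+s)^s$, and the same holds for $\psi$. By Cauchy--Schwarz,
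\[
\frac{q!}{(q-s)!}\,|\ip{\phi,H\psi}|\le C(n+q+s)^s\|M\|_\inj.
\]
Since $s\le q=n$, the claim follows.
\end{proof}

\subsection{Comparing Dimensions}

\begin{lemma}\label{lem:mono}
For each integer $\ell\ge1$, the quantity $n^{-q-2a\ell}\,\E\Tr(HH^T)^\ell$ is nonincreasing in $n$.
\end{lemma}

\begin{proof}
Write each $\Pi_q$ as the average of the $q!$ permutations of the tensor factors. Expand the trace and apply Wick's formula. Each choice of permutations and pairing forces certain indices to be equal, and contributes $n$ raised to the number of free indices. That number does not depend on $n$. So $\E\Tr(HH^T)^\ell$ is a polynomial in $n$ with nonnegative coefficients.

It remains to show that the degree of this polynomial is at most $q+2a\ell$. Let $n\to\infty$ with $q$ and $\ell$ fixed. We have $\Tr(HH^T)^\ell\le n^q\|M\|^{2\ell}$. In case (a), $(\E\|M\|^{2\ell})^{1/2\ell}=O(n^{p/2})$. In case (b), $M$ has the same law as $\sum_i\epsilon_iG_i\ot G_i'$ for independent signs $\epsilon_i$. Hence
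\[
(\E\|M\|^{2\ell})^{1/2\ell}\le O(\sqrt{\log n})\,\Bigl\|\sum_i\|G_i\|^2\|G'_i\|^2\Bigr\|_\ell^{1/2}=O\bigl(n^{p+1/2}\sqrt{\log n}\bigr).
\]
In both cases the polynomial is at most $n^{q+2a\ell+o(1)}$, which bounds its degree.
\end{proof}

\begin{lemma}\label{lem:conc}
For $\ell=q\lceil\sqrt\kappa\rceil$ we have $\|Z_n\|_{2\ell}\le\E Z_n+C\kappa^{-1/4}\beta_n$.
\end{lemma}

\begin{proof}
In case (a), $Z_n$ is $1$-Lipschitz in $G$. So $\|Z_n-\E Z_n\|_{2\ell}\le C\sqrt\ell\le C\kappa^{-1/4}\beta_n$.

In case (b), write $\mathbf G=(G_i)_i$ and $\mathbf G'=(G'_i)_i$, and define
\[
\zeta(\mathbf G')=\max_{\|w\|=1}\Bigl\|H_{q-p}\Bigl(\sum_iw_iG'_i\Bigr)\Bigr\|.
\]
We have $H=\Pi_q\bigl(\sum_iG_i\ot H_{q-p}(G_i')\bigr)\Pi_q$. The $(I,J)$ block of the middle matrix has norm at most $\zeta(\mathbf G')\,(\sum_i(G_i)_{IJ}^2)^{1/2}$. The norm of a block matrix is at most the Euclidean norm of the array of its block norms. Since $H$ is linear in $\mathbf G$, it follows that $Z_n$ is $\zeta(\mathbf G')$-Lipschitz in $\mathbf G$. Symmetrically, it is $\zeta(\mathbf G)$-Lipschitz in $\mathbf G'$. Hence $\E_{\mathbf G}Z_n$ is $(\E\zeta)$-Lipschitz in $\mathbf G'$. Gaussian concentration in $\mathbf G$ and then in $\mathbf G'$ gives
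\[
\|Z_n-\E Z_n\|_{2\ell}\le C\sqrt\ell\,\|\zeta\|_{2\ell}.
\]
For fixed unit $w$, the matrix $\sum_iw_iG_i'$ is standard Gaussian. Take a $\frac12$-net of the sphere with at most $5^n$ points. Concentration and Theorem~\ref{thm:norm}(a), which applies because $q-p\ge q/2\ge p$, give
\[
\E\zeta\le2\,\E\|H_{q-p}(G)\|+C\sqrt n\le C\sqrt q\,\kappa^{p/2}.
\]
As $\zeta$ is $1$-Lipschitz, we conclude that
\[
\|Z_n-\E Z_n\|_{2\ell}\le C\bigl(\sqrt{\ell q}\,\kappa^{p/2}+\ell\bigr)\le Cq\,\kappa^{p/2+1/4}\le C\kappa^{-1/4}\beta_n.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:norm}]
Let $n\le n'\le2n$, with $\kappa=n/q$ and $\ell=q\lceil\sqrt\kappa\rceil$. In dimension $n$, the rank of $H$ is at most $\binom{n+q-1}{q}\le(2e\kappa)^q$. By Lemma~\ref{lem:mono},
\[
(\E Z_{n'})^{2\ell}\le(n'/n)^{q+2a\ell}\,(2e\kappa)^q\,\E Z_n^{2\ell}.
\]
Take $2\ell$-th roots and use $\beta_{n'}=(n'/n)^a\beta_n$. With Lemma~\ref{lem:conc} this gives
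\[
\frac{\E Z_{n'}}{\beta_{n'}}\le(4e\kappa)^{1/(2\sqrt\kappa)}\Bigl(\frac{\E Z_n}{\beta_n}+C\kappa^{-1/4}\Bigr).
\]
Start from Lemma~\ref{lem:base} and apply this inequality with $\kappa=1,2,4,\dots$, choosing $n'$ in the last step to be the desired dimension. Over powers of two, both $\prod_\kappa(4e\kappa)^{1/(2\sqrt\kappa)}$ and $\sum_\kappa\kappa^{-1/4}$ converge. Hence $\E Z_n\le C\beta_n$ for all $n\ge q$.
\end{proof}

\end{document}
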